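# Logarithmic Limits of Fixed-Order Slot Renegotiation for Smooth STDMA Utility Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much utility a spatial-reuse TDMA network loses when it keeps a frame of $M$ slots and repeatedly replaces one slot by the transmission group with the largest congestion-weighted throughput. Soldati, Johansson and Johansson proposed replacing the oldest slot and evaluated this rolling horizon scheme by simulation. We determine its worst-case long-run loss for concave objectives with Lipschitz gradient. After normalization by curvature, the loss is $\Theta(1/\log M)$, although the best frame loses only $O(1/M)$. The lower bound is attained by single-rate SINR networks with logarithmic utilities and link rates of at least $1/5$. These networks have size polynomial in $M$, and their gains and initial frames are chosen adversarially.

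We also show that, for general smooth objectives, changing the order of renegotiation gives no polynomial guarantee. Every predetermined order that visits each slot once per round has worst-case loss $\Omega(1/\log^2M)$ over any finite horizon. Every predetermined order whatsoever has worst-case loss $\Omega(1/(\log M\log T)^2)$ over $T\ge M$ steps.

**General Terms:** Algorithms, Theory.

**Keywords:** Wireless scheduling, proportional fairness, cross decomposition, conditional gradient methods, lower bounds.

## 1. INTRODUCTION

In a spatial-reuse TDMA (STDMA) network, link capacities are set by a repeating frame of time slots. Soldati, Johansson and Johansson [11] showed how congestion control can guide the construction of this frame. Their cross decomposition method lets flow control converge, reads off the link prices, and appends the transmission group of highest total price. Under their assumptions, the utility tends to the optimum as the frame grows.

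A real frame has bounded length. Section 7.7 of [11] therefore proposes a *rolling horizon*, which keeps $M$ slots and always overwrites the oldest. This rule is attractive because nodes know in advance which slot is to be renegotiated. It also gives the best cross decomposition results reported in that paper. No convergence analysis is given for it.

Related results would suggest a loss close to $1/M$. Cross decomposition is a conditional gradient method with uniform averaging, whose error on smooth problems is $O(\log k/k)$ after $k$ steps [4]. Neely studied running and exponentially weighted averages in opportunistic scheduling [7], and proved an $\Omega(\log k/k)$ converse for unknown channel statistics [8]. Block conditional gradient methods have $O(1/k)$ error under random [6], cyclic [1] and more flexible [3] orders. Those guarantees use fractional steps, whereas a time slot must be replaced as a whole. For $M$ indivisible components, Bonnans et al. [2] reach error $O(1/M)$ by randomization. To our knowledge, no published analysis determines the loss from whole-slot replacement in a fixed order.

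This paper makes three contributions.

1. For smooth objectives, we prove that the rolling horizon has long-run loss $O(1/\log M)$. The same holds for every order that visits each slot once per round.
2. We construct proportionally fair SINR networks on which the rolling horizon, started from a suitable frame, loses $\Omega(1/\log M)$ per flow forever. The scheduling subproblem is solved exactly, has no ties, and starves no link. For smooth problems, the frame length needed to guarantee normalized loss $\varepsilon$ is therefore $\exp(\Theta(1/\varepsilon))$.
3. For general smooth objectives, we prove an inverse-polylogarithmic lower bound for every predetermined order. No such order guarantees loss $\varepsilon$ with frame length and running time both polynomial in $1/\varepsilon$. By comparison, the gap between cyclic and randomized coordinate descent established in [12] is polynomial.

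Several of our tools are classical. Summing monotonicity inequalities over time lags and passing to the frequency domain follows the idea of Zames–Falb multipliers [14]. Our dyadic factorizations are relatives of the logarithmic bound for triangular truncation [5], which Oswald [9] used to analyze cyclic relaxation. The third result uses smooth convex interpolation [13].

Section 2 gives the model. Sections 3, 4 and 5 present the three results, and Section 6 concludes. The main proofs are in the Appendix.

## 2. NETWORK MODEL

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$. Unmarked norms are Euclidean.

### 2.1 Flows and transmission groups

We use the model of [11], with the link rate normalized to one. There are $L$ links and $P$ flows, with routing matrix $R$. A set of links is a feasible *transmission group* if no two share a node and there are powers $P_l\in[0,P_{\max}]$ with

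$$\frac{G_{ll}P_l}{\sigma_l+\sum_{l'\ne l}G_{ll'}P_{l'}}\ge\gamma^{\rm tgt}$$

for every link $l$ in the set. Links outside the set are silent. In [11], each gain $G_{ll'}$ contains its own normalization constant, and we allow arbitrary positive gains.

Let $V\subseteq\{0,1\}^L$ be the set of feasible groups. The proportionally fair utility of a link-rate vector $x$ is

$$\nu(x)=\max\Big\{\sum_p\log s_p : Rs\preceq x\Big\}.$$

We assume that every link carries a one-hop flow of its own. Then every link is a bottleneck and $R$ has full row rank, as the analysis in [11] requires. For $x\succ0$, the equilibrium link prices are $\nabla\nu(x)$.

### 2.2 Renegotiating a finite frame

A frame has $M\ge2$ positions, each holding an element of $V$. Let $x_k$ be their average before step $k=0,1,\dots$. Step $k$ computes

$$\lambda_k=\nabla\nu(x_k),\qquad v_k\in\arg\max_{v\in V}\lambda_k\cdot v,$$

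and writes $v_k$ into one position. If $w_k$ is the previous content of that position, then

$$x_{k+1}=x_k+(v_k-w_k)/M.$$

The *loss* is $e_k=\max_{\operatorname{conv}V}\nu-\nu(x_k)$.

A *calendar* is a sequence of positions to renegotiate, fixed in advance. It is *sweeping* if each round of steps $nM,\dots,(n+1)M-1$ visits every position once. Different rounds may use different orders. The rolling horizon uses the same order in every round.

### 2.3 Smooth instances

The iteration makes sense for any finite set $V$ of diameter $D$ in a Euclidean space, and any concave $\nu$ on that space with $\beta$-Lipschitz gradient. We call this a *smooth instance*. The standard inequalities

$$\frac{\|\nabla\nu(x)-\nabla\nu(x')\|^2}{2\beta}\le\nu(x)+\nabla\nu(x)\cdot(x'-x)-\nu(x')\le\frac\beta2\|x-x'\|^2\tag{1}$$

imply

$$e_{k+1}\le e_k-\frac{g_k}{M}+\frac{\beta D^2}{2M^2},\qquad g_k=\lambda_k\cdot(v_k-w_k)\ge0.\tag{2}$$

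This gives a familiar benchmark. If a controller always evicts the slot of lowest total price, then $g_k\ge\lambda_k\cdot(v_k-x_k)\ge e_k$. Hence

$$e_k\le(1-1/M)^ke_0+\frac{\beta D^2}{2M}.\tag{3}$$

That controller needs network-wide sums of prices. We ask what can be guaranteed by a calendar, which needs no such information.

## 3. A GUARANTEE FOR SWEEPING CALENDARS

Under a calendar, $g_k$ can be small while $e_k$ is large. Prices may move so that each slot becomes nearly optimal just as it comes up for renegotiation. The following theorem limits this effect.

**THEOREM 3.1.** *For every smooth instance, sweeping calendar and initial frame, and every integer $n\ge2$,*

$$e_k\le\frac{C\beta D^2}{\log\min\{n,M\}}\qquad\text{for all }k\ge nM.$$

PROOF. See Appendix A. □

For logarithmic utilities we need a lower bound on the link rates, as does the convergence proof in [11].

**COROLLARY 3.2.** *Consider a network as in Section 2.1, with at most $F$ flows on each link. If a run under a sweeping calendar keeps all link rates at least $\rho>0$, then*

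$$\frac{e_k}{P}\le\frac{CF^2}{\rho^2\log\min\{n,M\}}\qquad\text{for }n\ge2,\ k\ge nM.$$

PROOF. Define

$$\tilde\nu(x)=\min_{\lambda\in(0,F/\rho]^L}\Big\{\lambda\cdot x-\sum_p\big(1+\log(R^T\lambda)_p\big)\Big\}.$$

The one-hop flows make the minimized function $(\rho/F)^2$-strongly convex. So $\tilde\nu$ is concave on $\mathbb R^L$ with $(F/\rho)^2$-Lipschitz gradient. Weak duality gives $\tilde\nu\ge\nu$.

At equilibrium, every flow on link $l$ has rate at most $1/\lambda_l$, so $x_l\le F/\lambda_l$. Thus $\tilde\nu$ and $\nu$ have the same value and gradient whenever $x\succeq\rho$. Apply Theorem 3.1 to $\tilde\nu$, using $D^2\le L\le P$. □

## 4. A WORST-CASE NETWORK FOR THE ROLLING HORIZON

The dependence on $M$ in both results is sharp, already for $F=2$ and $\rho=1/5$.

**THEOREM 4.1.** *For every sufficiently large $M$, there are a network as in Section 2.1 and an initial frame with the following properties.*

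1. *The network has $O(M^4\log^2M)$ links. Routes have at most two hops, and each link carries at most two flows.*
2. *The rolling horizon is periodic, and the maximizer $v_k$ is unique at every step.*
3. *All link rates are at least $1/5$ at every step.*
4. *At every step, some other $M$-slot frame has utility larger by at least $cP/\log M$. In particular, $e_k/P\ge c/\log M$ for all $k$.*

PROOF. See Appendix B. □

The construction uses three kinds of links.

*Data links* follow periodic on-off patterns, each drifting by a phase $\theta\asymp1/\log M$ per round. The lowest frequency makes the selected group look better than the frame average by a fraction of order $\theta$. This hides other groups that would raise every data link's rate by order $\theta$.

Left alone, the lowest frequency would lead the scheduler to skip ahead in the cycle, with an incentive proportional to $\theta^2$. The higher frequencies, spread over $\log M$ scales, penalize skipping in proportion to $\theta/\log M$. The balance between these effects fixes $\theta$.

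*Relay links* carry the two-hop flows and break one remaining tie. *Guard links* are always active and make all unintended groups unprofitable.

## 5. PERFORMANCE LIMITS OF ARBITRARY CALENDARS

The preceding example exploits the regularity of the rolling horizon. One might hope to approach (3) by alternating the sweep direction, using a fixed pseudorandom order, or visiting some positions more often than others. For general smooth instances, none of these changes gives a polynomial guarantee.

**THEOREM 5.1.** *For every calendar and every horizon $T\ge M$, there are a smooth instance and an initial frame such that $v_0,\dots,v_{T-1}$ are unique maximizers and*

$$e_k\ge\frac{c\beta D^2}{(\log M\,\log T)^2}\qquad(0\le k\le T).$$

*If the calendar is sweeping, the instance can be chosen so that*

$$e_k\ge\frac{c\beta D^2}{\log^2M}\qquad(0\le k\le T).$$

PROOF. See Appendix C. □

To guarantee loss $\varepsilon\beta D^2$ by a prescribed time $T$, a sweeping calendar thus needs $M\ge\exp(c\varepsilon^{-1/2})$. An arbitrary calendar needs $\max\{M,T\}\ge\exp(c\varepsilon^{-1/4})$.

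The instances depend on the calendar and the horizon. They are general smooth instances, and we do not claim that they arise from logarithmic utilities.

## 6. CONCLUSIONS

For smooth objectives, the rolling horizon has worst-case long-run loss $\Theta(\beta D^2/\log M)$. The lower bound already occurs for proportional fairness in the SINR model. Over general smooth objectives, every predetermined order faces an inverse-polylogarithmic barrier, which the price-dependent eviction rule in (3) avoids.

Some questions remain. The best sweeping calendar has normalized worst-case loss between order $1/\log^2M$ and order $1/\log M$. Our networks have many more links than slots and use chosen gains and initial frames, so they do not conflict with the favorable small-network experiments in [11]. It would be useful to know what improves when $L\le M$, or when gains follow pure path loss in the plane.

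## 7. REFERENCES

[1] A. Beck, E. Pauwels, and S. Sabach. The cyclic block conditional gradient method for convex optimization problems. *SIAM J. Optim.*, 2015.

[2] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366.

[3] G. Braun, J. Halbey, S. Pokutta, and Z. Woodstock. Flexible block-iterative analysis for the Frank-Wolfe algorithm. arXiv:2409.06931.

[4] R. M. Freund and P. Grigas. New analysis and results for the Frank–Wolfe method. *Math. Program.*, 2016.

[5] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

[6] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In *Proc. ICML*, 2013.

[7] M. J. Neely. Optimal convergence and adaptation for utility optimal opportunistic scheduling. arXiv:1710.01342.

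[8] M. J. Neely. A converse result on convergence time for opportunistic wireless scheduling. arXiv:2001.01031.

[9] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 1994.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[11] P. Soldati, B. Johansson, and M. Johansson. Proportionally fair allocation of end-to-end bandwidth in STDMA wireless networks. In *Proc. ACM MobiHoc*, 2006.

[12] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

[14] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

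## APPENDIX

Auxiliary notation is local to each part.

### A. Proof of Theorem 3.1

Rescale so that $\beta=D=1$. Then $\|\lambda_j-\lambda_k\|\le1$ for all $j,k$.

**Reduction to price variation.** Let $E_k\subseteq[k,k+2M)$ be the set of steps at which the $M$ slots present before step $k$ are evicted. For an optimizer $x^\star$, concavity gives

$$e_k\le\frac1M\sum_{j\in E_k}\lambda_k\cdot(x^\star-w_j)\le\frac1M\sum_{j\in E_k}\big(g_j+\|\lambda_j-\lambda_k\|\big).\tag{4}$$

If $k$ begins a round, then $E_k$ is that round, and (2) and (4) give $e_{k+M}\le2$. By (2), the loss is at most $3$ at all times after the first round. We may therefore assume that $r=\lfloor\sqrt{\min\{n,M\}}\rfloor$ is large.

Take the last $r$ complete rounds before the time of interest, and renumber their steps $0,\dots,T-1$, where $T=rM$. Write $\langle\cdot\rangle$ for the average over these steps $j$. Since $e_0\le2$, (2) gives $\langle g_j\rangle\le3/r$. It also shows that the loss at the time of interest is at most $\min_{j<T}e_j+1/r$.

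From now on, read indices modulo $T$. Define

$$B(t)=\langle\lambda_{j+t}\cdot(x_j-x_{j+t})\rangle.$$

When (1) is averaged, the values of $\nu$ cancel. Hence

$$B(t)\ge\tfrac12\langle\|\lambda_{j+t}-\lambda_j\|^2\rangle.\tag{5}$$

**An inequality for each lag.** Optimality of $v_{j+t}$ and $v_j$ gives

$$\lambda_{j+t}\cdot(v_{j+t}-w_j)\ge0,\qquad\lambda_j\cdot(v_{j+t}-w_j)\le g_j.$$

Subtracting and rearranging,

$$(\lambda_j-\lambda_{j+t})\cdot(v_j-w_j)\le g_j+(\lambda_{j+t}-\lambda_j)\cdot(v_{j+t}-v_j).$$

We have $v_j-w_j=M(x_{j+1}-x_j)$ except at $j=T-1$. This exception changes the average of the left side by at most $(M+1)/T\le2/r$. Moreover,

$$\langle(\lambda_j-\lambda_{j+t})\cdot(x_{j+1}-x_j)\rangle=B(-1)+B(t)-B(t-1).$$

As $B(-1)\ge0$, we obtain

$$M\big(B(t)-B(t-1)\big)\le\langle(\lambda_{j+t}-\lambda_j)\cdot(v_{j+t}-v_j)\rangle+5/r.\tag{6}$$

**Summing over scales.** Expand $\lambda_j=\sum_\omega\hat\lambda_\omega e^{i\omega j}$ over the $T$ Fourier frequencies in $(-\pi,\pi]$, and likewise $v_j$. Parseval's identity gives $\sum_{\omega\ne0}\|\hat v_\omega\|^2\le1$.

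For $0<s\le1/2$, average (6) over $t\ge1$ with weights $s(1-s)^{t-1}$. Since $B(0)=0$, the left side becomes $Ms$ times the average of $B(t)$. The average of $1-\cos\omega t$ is

$$\frac{(2-s)(1-\cos\omega)}{s^2+2(1-s)(1-\cos\omega)}\asymp\min\{1,\omega^2/s^2\}.$$

Using (5) and multiplying by $Ms$, we get

$$M^2\sum_\omega\min\{s^2,\omega^2\}\|\hat\lambda_\omega\|^2\le CM\sum_\omega\min\{s,\omega^2/s\}\|\hat\lambda_\omega\|\|\hat v_\omega\|+\frac{CMs}{r}.\tag{7}$$

Let $b_i$ be the left side at $s_i=2^i/M$, for $0\le i\le J=\lfloor\frac12\log_2r\rfloor$. The sequence $b_i$ is nondecreasing. Put $S_i=b_0+\dots+b_i$. Since

$$\sum_{i'\le i}\min\{s_{i'},\omega^2/s_{i'}\}\le4\min\{s_i,|\omega|\},$$

summing (7) and applying Cauchy–Schwarz yields $S_i\le C(\sqrt{b_i}+r^{-1/2})$.

We claim that $b_0\le C/J^2$. This is clear if $b_0\le1/r$. Otherwise $S_i\le C\sqrt{b_i}$ for all $i$, so

$$\frac1{S_{i-1}}-\frac1{S_i}=\frac{b_i}{S_{i-1}S_i}\ge c.$$

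Summing over $i>J/2$ gives $S_{\lfloor J/2\rfloor}\le C/J$. The claim follows because $S_{\lfloor J/2\rfloor}\ge b_0J/2$.

For $0\le t<2M$, Parseval's identity gives $\langle\|\lambda_{j+t}-\lambda_j\|^2\rangle\le4b_0$. Averaging (4) over $0\le k\le T-2M$ therefore shows that

$$\min_{j<T}e_j\le C\big(1/r+\sqrt{b_0}\big)\le C/\log r.\qquad\square$$

### B. Proof of Theorem 4.1

We fix large absolute constants $A,A'$ below and then take $M$ sufficiently large. Put

$$m=M+1,\qquad K=2\lceil A\log M\rceil,\qquad\theta=2\pi/K,\qquad N=Km.$$

A *pattern* is an $N$-periodic binary sequence $a$. Fix a function $f$ on $\mathbb R$ with three bounded continuous derivatives, such that $f(r)=1/r$ on $[1/3,2/3]$. Define

$$r_k=\frac1M\sum_{i=1}^Ma_{k-i},\qquad\delta_k=a_k+a_{k-m}-1,$$

$$\tilde r_k=r_k+\frac{\delta_k}{2M},\qquad y_k=f(\tilde r_k)+\frac{A'\theta}{M}\delta_k.$$

A link that follows $a$ and carries only its one-hop flow has price $1/r_k$. The quantity $y_k$ is a slowly varying substitute for this price.

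**LEMMA B.1.** *There is a shift-invariant multiset $\mathcal A$ of $4NM^3$ patterns with the following properties, where $\langle\cdot\rangle$ denotes the average over $\mathcal A$.*

*(a) Always $r_k\in[0.4,0.6]$ and $y_k\in[1,3]$. Also, $\langle r_k\rangle=1/2$.*

*(b) If $a_k=1$, then $y_k\le1/r_k$. If $a_k=0$, then $y_k\ge1/r_k$.*

*(c) $\langle y_0(a_0-a_{-m})\rangle=0$, and $\langle y_0(a_0-a_j)\rangle\ge\theta/M$ for $j\not\equiv0,-m\pmod N$.*

*(d) $\langle y_0(a_0-1/2)\rangle\ge c\theta$.*

*(e) $\langle|y_1-y_0|\rangle\le C/N$.*

PROOF. We first construct a random pattern. Let $H=\lfloor m/4\rfloor$ and $Z=\sum_{h=1}^H1/h$. Choose $h\in\{1,\dots,H\}$ with probability

$$\mu_h=\tfrac12\mathbf 1_{h=1}+\frac1{2hZ}.$$

Independently choose a uniform phase $\psi$ and independent uniform variables $U_0,\dots,U_{m-1}\in[0,1]$. Set

$$\omega_h=\frac{2\pi h-\theta}{m},\qquad q_k=\frac12+\frac14\cos(\psi+\omega_hk-\theta/2),\qquad a_k=\mathbf 1\{U_{k\bmod m}\le q_k\}.$$

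This pattern has period $N$. Its law is invariant under shifts, time reversal and complementation. Given $(h,\psi)$, different residue classes modulo $m$ are independent, and

$$\Pr(a_k\ne a_{k-m}\mid h,\psi)=|q_k-q_{k-m}|\le\theta/4.\tag{8}$$

*Step 1: the mean price.* Let $X=\tilde r_0-1/2$. Given $(h,\psi)$, this is a sum of $m$ independent terms, one per residue class, each of size at most $1/(2M)$. Summing the cosines gives

$$\mathbb E[X\mid h,\psi]=-b_h\cos\psi,\qquad b_h=\frac{\sin(\theta/2)\cot(\omega_h/2)}{4M}\asymp\frac\theta h.$$

Let $\Phi_h(\psi)=\mathbb E[f(1/2+X)\mid h,\psi]$. The reflection $k\mapsto-m-k$ shows that $\Phi_h$ is even. Adding $\pi$ to $\psi$ negates $X$ in distribution. Since $f'(1/2)=-4$ and $\mathbb E[|X|^3\mid h,\psi]=O(b_h^3+M^{-3/2})$, Taylor's formula gives

$$\Phi_h(\psi)-\Phi_h(\psi+\pi)=8b_h\cos\psi+O(b_h^3+M^{-3/2}).$$

Consequently $B_h:=\frac14\mathbb E_\psi[\Phi_h(\psi)\cos\psi]\asymp\theta/h$. By evenness,

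$$\mathbb E_\psi[\Phi_h(\psi)(q_j-1/2)]=B_h\cos(\omega_hj-\theta/2).\tag{9}$$

*Step 2: covariances.* Let $\Gamma_j=\mathbb E\operatorname{Cov}(f(\tilde r_0),a_j\mid h,\psi)$. Write $X=X'+S/M$, where $S/M$ is the contribution of the residue class of $j$. Conditionally, $X'$ is independent of $(S,a_j)$ and has mean absolute value $O(\theta)$. Expanding $f$ at $1/2+X'$ shows that the conditional covariance is

$$(-4+O(\theta))\operatorname{Cov}(S,a_j\mid h,\psi)/M+O(M^{-2}).$$

Thus $\Gamma_j=O(1/M)$ for every $j$. If $|j|\le m/2$, then by (8), $S=a_j-1/2$ except with probability $O(\theta)$. Since $\mathbb E[q_j(1-q_j)]$ does not depend on $j$,

$$\Gamma_0-\Gamma_j=O(\theta/M)\qquad(|j|\le m/2).\tag{10}$$

*Step 3: the margins.* Put $\Delta(j)=\mathbb E[y_0(a_0-a_j)]$. By (9),

$$\Delta(j)=W(j)+\Gamma_0-\Gamma_j+\frac{A'\theta}{M}\mathbb E[\delta_0(a_0-a_j)],\tag{11}$$

where

$$W(j)=\sum_h\mu_hB_h\big[\cos(\theta/2)-\cos(\omega_hj-\theta/2)\big].$$

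The reflection $k\mapsto-m-k$ preserves $y_0$, so $\Delta(j)=\Delta(-m-j)$. In particular $\Delta(-m)=0$. We show that $\Delta(j)\ge2\theta/M$ for $j\not\equiv0,-m$. By symmetry and periodicity, it suffices to consider nonzero $u=j/m\in[-1/2,(K-1)/2]$.

We need one estimate. For $10\pi/m\le|\xi|\le\pi$ and any $\zeta$,

$$\sum_h\mu_hB_h\big(1-\cos(h\xi-\zeta)\big)\ge\frac{c\theta|\xi|}{\log M}\ge cA\theta^2|\xi|.\tag{12}$$

To see this, take $H'=\lceil2\pi/|\xi|\rceil\le H$. Then $|\sum_{h\le H'}e^{ih\xi}|\le\pi/|\xi|\le H'/2$. So the first $H'$ brackets sum to at least $H'/2$, and each has weight at least $c\theta/(H'^2\log M)$. The constants in Steps 1–3 do not depend on $A$ or $A'$ once $M$ is large.

*Case $|u|\le1/2$.* Put $\xi=2\pi u$. Then $\omega_hj=h\xi-\theta u$ and $|\omega_hj|\le h|\xi|$. The bracket in $W(j)$ equals

$$\cos(\theta/2)(1-\cos\omega_hj)-\sin(\theta/2)\sin\omega_hj.$$

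The sine terms contribute at most $C\theta^2|\xi|$ in absolute value. For large $A$, (12) gives $W(j)\ge0$ when $|j|\ge5$. For $|j|\le4$, we have $W(j)\ge-C\theta^2/M$.

The bits $a_0,a_j$ are conditionally independent with means in $[1/4,3/4]$. Hence (8) gives

$$\mathbb E[\delta_0(a_0-a_j)]\ge\Pr(a_0\ne a_j)-O(\theta)\ge3/8-O(\theta).$$

By (10) and (11), $\Delta(j)\ge2\theta/M$ for large $A'$.

*Case $u>1/2$.* Choose $\xi\in[-\pi,\pi]$ congruent to $2\pi u$, and let $\zeta=\theta(u+1/2)\in[\theta,\pi]$. The bracket in $W(j)$ is at least

$$1-\cos(h\xi-\zeta)-\theta^2/8.$$

If $|\xi|\ge\theta/10$, then (12) gives $W(j)\ge(cA-C)\theta^3$. Otherwise the bracket for $h=1$ is at least $\theta^2/4$ and has weight at least $c\theta$. The remaining brackets are at least $-\theta^2/8$ and have total weight $O(\theta/\log M)$. Either way, $W(j)\ge c\theta^3$ for large $A$. This dominates the $O(1/M)$ terms in (11).

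*Step 4: the remaining expectations.* Now fix $A$ and $A'$. By (9),

$$\mathbb E[y_0(a_0-1/2)]=\cos(\theta/2)\sum_h\mu_hB_h+O(1/M)\ge c\theta.$$

Also,

$$2M(\tilde r_1-\tilde r_0)=(a_0-a_{-m})+(a_1-a_{1-m}).$$

So (8) gives $\mathbb E|y_1-y_0|\le C\theta/M\le C/N$.

*Step 5: sampling.* Draw $M^3$ independent patterns. Let $\mathcal A$ contain the $4N$ images of each under shifts, reversal and complementation. The equalities in (a) and (c) hold exactly by symmetry.

Each average in (c)–(e) is a mean of $M^3$ independent bounded variables. By Hoeffding's inequality [10] and a union bound, with probability tending to one they are all within $M^{-5/4}=o(\theta/M)$ of their expectations. The same inequality shows that a sampled pattern has some $r_k\notin[0.4,0.6]$ with probability at most $2Ne^{-cM}$. Thus some sample satisfies (a) and (c)–(e).

Finally,

$$y_k-\frac1{r_k}=-\frac{\delta_k}{M}\Big(\frac1{2r_k\tilde r_k}-A'\theta\Big).$$

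The expression in parentheses is positive. Since $\delta_k\ge0$ when $a_k=1$, and $\delta_k\le0$ when $a_k=0$, this proves (b). □

To break the tie in (c), we use *relay pairs*. A relay pair consists of two consecutive links, carrying their one-hop flows and one common two-hop flow.

**LEMMA B.2.** *There is a $2m$-periodic schedule $v_k$ for $2m$ disjoint relay pairs that never activates both links of a pair. Its $M$-slot rates are at least $1/5$, and the resulting prices $\lambda_k$ are at most $15$. Moreover, $\lambda_k\cdot v_k$ is constant and $\lambda_k\cdot(v_k-v_{k-m})>0$ for every $k$.*

PROOF. The utility of one pair is

$$U(x_1,x_2)=\max_s\{\log s+\log(x_1-s)+\log(x_2-s)\}.$$

With $s_i=x_i-s$, the optimality condition is $1/s=1/s_1+1/s_2$. Solving and differentiating it gives

$$s_1+s_2=\frac{x_1+x_2+\sqrt{(x_1+x_2)^2+3(x_1-x_2)^2}}3,$$

$$U_{12}=\frac2{3(s_1+s_2)^2+(x_1-x_2)^2},$$

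where subscripts on $U$ denote partial derivatives. For fixed $x_1+x_2$, therefore, $U_{12}$ is strictly decreasing in $|x_1-x_2|$.

Give the first link $n_1=\lfloor M/4\rfloor$ residue classes modulo $m$, and the second link $n_2=\lfloor M/2\rfloor$ other classes, avoiding classes $0$ and $1$. In addition, activate the first link at times $0$ modulo $2m$, and the second at times $1$ modulo $2m$. Let the $2m$ pairs follow all shifts of this schedule.

The rates are at least $1/5$. Each pair satisfies $\lambda\cdot x=3$, which bounds the prices. Since all shifts are present, $\lambda_k\cdot v_k$ is constant.

In the unshifted schedule, the states at $k$ and $k-m$ differ only for $k\equiv0,1,m,m+1\pmod{2m}$. Summing over shifts and using $\nabla U(x/M)=M\nabla U(x)$,

$$\begin{aligned}\frac{\lambda_k\cdot(v_k-v_{k-m})}M&=U_1(n_1,n_2)+U_2(n_1+1,n_2)-U_1(n_1,n_2+1)-U_2(n_1,n_2)\\&=\int_0^1\big[U_{12}(n_1+t,n_2)-U_{12}(n_1,n_2+t)\big]\,dt>0.\qquad\square\end{aligned}$$

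**Assembling the network.** Let $Q\asymp1/\theta$ be an odd integer with $Q\theta$ sufficiently large. Take $Q$ *banks* of data links, each with one link for every pattern in $\mathcal A$. There are $n=Q|\mathcal A|\asymp M^4\log^2M$ data links. Add the relay pairs, and call all these links *base links*. Links share no nodes, except within a relay pair.

Let $v_k$ be the prescribed activity vector of the base links. It is $N$-periodic because $K$ is even. Let $\lambda_k$ be their prices under the frame $v_{k-M},\dots,v_{k-1}$. Let $\mathbf y_k$ have entries $y_k$ on data links and the true prices on relay links. The two lemmas give

$$\lambda_k\cdot(z-v_k)\le\mathbf y_k\cdot(z-v_k)\quad\text{for every binary }z,\tag{13}$$

$$\mathbf y_k\cdot v_j<Y:=\mathbf y_k\cdot v_k\quad\text{for }j\not\equiv k\pmod N,\tag{14}$$

where $Y$ is independent of $k$. For (14), the relay pairs decide the case $j\equiv k-m$. In all other cases, the data margin $n\theta/M$ exceeds the $O(M)$ contribution of the relays.

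By Lemma B.1(a) and (e), there is also an integer $\Lambda=O(n/N)$ with

$$\|\mathbf y_{k+1}-\mathbf y_k\|_1\le\Lambda,\qquad\|\mathbf y_k\|_1\le N\Lambda.\tag{15}$$

For each $k$ modulo $N$, add a class of $\Lambda+1$ guard links on new nodes, each with only its one-hop flow. We will choose the gains so that a guard of class $k$ can be active precisely when the base activity vector $z$ satisfies

$$\mathbf y_k\cdot z+\epsilon\|z-v_k\|_1\le Y.\tag{16}$$

Take $\epsilon>0$ so small that every $v_j$ satisfies all these constraints, which is possible by (14). Also require that $\epsilon(n+4m)\le1$ and that $\epsilon$ is below every entry of every $\mathbf y_k$. For binary $z$, (16) is then a linear inequality $\sum_l\alpha_{kl}z_l\le\alpha_k$ with positive coefficients. The network has $O(n)$ links and flows.

**Choosing the gains.** Normalize $P_{\max}=\sigma_l=1$ and let $\eta>0$ be small.

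- A base link has direct gain $\gamma^{\rm tgt}(1+\eta)$.
- A guard of class $k$ has direct gain $\gamma^{\rm tgt}(1+\alpha_k+\eta)$.
- The gain from base link $l$ to a guard of class $k$ is $\alpha_{kl}$.
- All other cross gains are $\eta/L$.

At full power, every active base link meets its target, and so does every active guard whose constraint holds. Conversely, an active base link needs power at least $1/(1+\eta)$. An active guard of class $k$ therefore forces

$$\sum_l\alpha_{kl}z_l\le(1+\eta)(\alpha_k+\eta).$$

There are finitely many pairs $(k,z)$, so for small $\eta$ this implies (16).

**The scheduler follows the cycle.** Start with $v_{-M},\dots,v_{-1}$, with all guards active in every slot. Suppose that the cycle has been followed before step $k$. Every guard then has price one.

Consider a feasible group with base vector $z\ne v_k$, and put $\chi=\mathbf y_k\cdot z-Y$. By (13), its base links gain at most $\chi$ over $v_k$. If $\chi<0$, the group is strictly worse than $v_k$ with all guards.

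If $\chi\ge0$, then (16) fails for class $k$. By (15), it also fails for class $k+t$ whenever $0\le t<\chi/\Lambda$, and $\chi/\Lambda\le N$. The group must therefore omit guards of total price at least

$$(\Lambda+1)\max\{1,\chi/\Lambda\}>\chi.$$

Thus $v_k$ with all guards is the unique maximizer. By induction, the cycle continues forever. This proves parts 1–3.

**A better frame.** Let $z$ activate any $(Q+1)/2$ whole banks and at most one link of each relay pair. By Lemma B.1(a) and (d) and the choice of $Q$,

$$\mathbf y_k\cdot z\le n\Big(\frac12+\frac1{2Q}\Big)\langle y_0\rangle+60m\le Y-1\qquad\text{for every }k.$$

So $z$ is feasible together with all guards.

In slot $i$ of the current frame, keep the relay and guard activity, but replace the data activity by the banks $i,i+1,\dots,i+(Q-1)/2$ modulo $Q$. Every data link now has rate at least

$$\frac{Q+1}{2Q}-\frac QM\ge\frac12+\frac1{4Q}.$$

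Previously the data links had mean rate $1/2$, and hence total utility at most $n\log(1/2)$. The other flows are unaffected. The improvement is at least

$$n\log\Big(1+\frac1{2Q}\Big)\ge\frac{cP}{\log M}.\qquad\square$$

### C. Proof of Theorem 5.1

Label the initial slots $-M,\dots,-1$, and give label $k$ to the slot created at step $k$. Let $\mathcal F_k$ be the set of labels present before step $k$. These sets depend only on the calendar. The *life* of slot $i$ is the interval $\{k:i\in\mathcal F_k\}$.

Put $d(k,k')=|\mathcal F_k\setminus\mathcal F_{k'}|$. This is a metric, equal to the number of distinct positions renegotiated between the two times.

**LEMMA C.1.** *Suppose there are vectors $p_k$ for $0\le k\le T$, and vectors $z_i$ for the slots, such that:*

*(i) $p_k\cdot z_k=-1$ for $k<T$, and $p_k\cdot z_i=0$ for all other $i\notin\mathcal F_k$;*

*(ii) $\sum_{i\in S}p_k\cdot z_i\ge c_0|S|^2$ for all $S\subseteq\mathcal F_k$, where $c_0>0$;*

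*(iii) $\|z_i\|\le\kappa$, $\|p_k\|\le\kappa M$ and $\|p_k-p_{k'}\|\le\kappa d(k,k')$.*

*Then some smooth instance and initial frame give unique maximizers before time $T$, and $e_k\ge c_0^2\beta D^2/(8\kappa^4)$ for $0\le k\le T$.*

PROOF. We use the following case of [13, Theorem 4]. Finitely many triples $(x_a,p_a,f_a)$ are the points, gradients and values of a convex function with $\beta$-Lipschitz gradient if and only if

$$f_b\ge f_a+p_a\cdot(x_b-x_a)+\frac{\|p_a-p_b\|^2}{2\beta}\qquad\text{for all }a,b.$$

Set $x_k=\frac1M\sum_{i\in\mathcal F_k}z_i$ and $\beta=\kappa^2M/c_0$. Take the triples $(x_k,p_k,c_0M/2)$ together with $(0,0,0)$. Conditions (i)–(iii) give

$$p_k\cdot(x_k-x_{k'})\ge\frac{c_0d(k,k')^2}M\ge\frac{\|p_k-p_{k'}\|^2}{2\beta},$$

$$p_k\cdot x_k\ge c_0M,\qquad\frac{\|p_k\|^2}{2\beta}\le\frac{c_0M}2.$$

These imply all the interpolation inequalities. Let $f$ be an interpolant, and take $\nu=-f$ and $V=\{0\}\cup\{z_i\}$. Start from the frame $z_{-M},\dots,z_{-1}$.

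By (i) and (ii), $z_k$ is the unique maximizer at $x_k$, so the iterates are $x_0,\dots,x_T$. Each has loss at least $\nu(0)-\nu(x_k)=c_0M/2$. Since $D\le2\kappa$, the claim follows. □

We build the vectors from blocks of coordinates. The first block has one coordinate per slot. In it, $z_i$ is the $i$th unit vector. The vector $p_k$ is the indicator of $\mathcal F_k$, minus the $k$th unit vector when $k<T$. This block satisfies (i), satisfies (iii) with a constant $\kappa$, and contributes $1$ to $p_k\cdot z_i$ for $i\in\mathcal F_k$.

We add one block for each power of two $s\le M$. Each contributes a nonnegative amount to $p_k\cdot z_i$, and contributes zero when $i\notin\mathcal F_k$. So (i) is preserved.

**Sweeping calendars.** Extend the calendar by rounds into negative time, so that every life has length less than $2M$. Block $s$ has a coordinate for each integer $a$, with

$$p_k(s,a)=(s-|k-as|)_+.$$

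Set $z_i(s,a)=1$ if this tent vanishes outside the life of $i$ and its center $as$ is within $5s$ of a time outside that life. Otherwise set $z_i(s,a)=0$. Only finitely many coordinates are used.

In each block, $z_i$ and $p_k$ have $O(1)$ nonzero entries. An entry of $p_k-p_{k'}$ has size at most $\min\{|k-k'|,M\}\le2d(k,k')$, because $M$ consecutive steps meet at most two rounds. Thus (iii) holds with $\kappa^2=O(\log M)$.

For $i\in\mathcal F_k$, let $\delta$ be the distance from $k$ to the complement of its life. If $\delta\ge2$, choose $s$ with $2s\le\delta<4s$. Every tent of this block that is positive at $k$ is selected by $z_i$, and these tents sum to $s$. Together with the first block, this gives $p_k\cdot z_i\ge\delta/4$ for all $\delta\ge1$.

One slot enters and one leaves at each step, so at most $2t$ slots of $\mathcal F_k$ have $\delta\le t$. Hence (ii) holds with $c_0=1/16$. Lemma C.1 gives the bound $c\beta D^2/\log^2M$.

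**Arbitrary calendars.** Here we measure time separately at each scale $s$. Put $t_0=0$, and let $t_{a+1}$ be the first later time with $d(t_a,t_{a+1})=s$. This cuts $[0,T]$ into phases, the last possibly incomplete. For $k$ in the phase starting at $t_a$, define

$$\tau(k)=a+d(t_a,k)/s.$$

For integers $a\ge0$, define the tents

$$\phi_a(k)=s\,(1-|\tau(k)-a|)_+.$$

Block $s$ has a coordinate for each dyadic interval $I$ of integers in $[0,2^{\lceil\log_2(T+1)\rceil})$, with

$$p_k(s,I)=\sum_{a\in I}\phi_a(k).$$

For a slot $i$, consider the indices $a\le\lceil\tau(T)\rceil$ for which $\phi_a$ vanishes outside its life. They form an interval, possibly empty, because the supports are nonempty intervals whose endpoints are nondecreasing in $a$. Partition this index interval into $O(\log T)$ dyadic intervals. Let $z_i$ be one on those coordinates and zero on the rest of the block.

Both $z_i$ and $p_k$ have $O(\log T)$ nonzero entries per block. Each entry of $p_k$ lies in $[0,s]$ and is an $s$-Lipschitz function of $\tau(k)$. If $d(k,k')<s$, no complete phase lies between the two times, so the triangle inequality gives

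$$s|\tau(k)-\tau(k')|\le2d(k,k').$$

In every case, therefore, an entry changes by at most $2d(k,k')$. This proves (iii) with $\kappa^2=O(\log M\log T)$.

The tents positive at $k$ sum to $s$ and are supported within three consecutive phases. At most $3s$ positions are renegotiated in those phases. So block $s$ contributes $s$ to $p_k\cdot z_i$ for all but at most $3s$ slots $i\in\mathcal F_k$.

For $|S|\ge6$, choose $s\in(|S|/12,|S|/6]$. At least half of $S$ receives this contribution, which gives (ii) with $c_0=1/24$. For smaller $S$, the first block suffices. Lemma C.1 completes the proof. □
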